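# SAMPLING NEAR LOG-CONCAVE FUNCTIONS: THE COSTS OF DIMENSION AND OF NON-CONCAVITY MULTIPLY

Claude

*Autonomous unpublished manuscript*

**Abstract** Applegate and Kannan sample from a function on a cube in $\mathbf R^n$ whose logarithm is concave up to an additive error $\beta$. Their running time is a polynomial multiplied by $e^{2\beta}$. We show that a product of this kind is unavoidable. For $15\le\beta\le n^{1/500}$, an algorithm that sees exact function values needs $n^2e^\beta$ evaluations to draw one sample. It needs $n^2e^\beta/\epsilon^2$ evaluations to integrate with relative error $\epsilon$, for $\exp(-n^{1/500})\le\epsilon\le1/2$. These bounds omit factors polynomial in $\beta$ and $\log(n/\epsilon)$. They hold even if the function is rounded, its logarithm is $n$-Lipschitz, and a warm start is supplied. Under these three assumptions a Metropolis walk attains the sampling bound. The main step concerns a random convex body: merely finding well separated points near its outer boundary costs almost $n^2$ queries per point.

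## 1 Introduction

Let $F=e^f$ be a positive function on a cube $A\subset\mathbf R^n$ of side $d$, and let $\mu_F$ be the probability measure on $A$ with density proportional to $F$. Following Applegate and Kannan (1991), we assume

$$f(\lambda x+(1-\lambda)y)\ge\lambda f(x)+(1-\lambda)f(y)-\beta\qquad\forall x,y\in A,\ \lambda\in[0,1].\tag{1}$$

An algorithm may ask for the exact value of $F$ at any point. It may be randomized, and only its evaluations are counted. We study three problems.

1. **Sampling** Output a point whose law is close to $\mu_F$ in total variation.
2. **Integration** Find $\int_AF$ with relative error at most $\epsilon$, with probability at least $2/3$.
3. **Bisection** Find the $\mu_F$-measure of a given half of the cube with additive error at most $\epsilon/10$, with probability at least $2/3$. Estimating such a ratio is the basic step of the integration algorithm of Applegate and Kannan.

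If $f$ has Lipschitz constant $\alpha$ in the $l_\infty$ norm, their walk relaxes in $O(n^2d^2\alpha^2e^{2\beta})$ steps. Some exponential dependence on $\beta$ is clearly needed, since one can raise a constant function by the factor $e^\beta$ on a hidden set of measure $e^{-\beta}$. Some polynomial dependence on $n$ is needed already for $\beta=0$. It does not follow that the two costs multiply. An algorithm might first learn the rough shape of $F$ and then try $e^\beta$ locations at little cost each, for a total of $\mathrm{poly}(n)+e^\beta$. We prove that this is impossible, and we find the correct multiplier in the following setting.

Call $F$ **admissible** if it satisfies (1) and two further conditions.

- (Lipschitz) $|f(x)-f(y)|\le n|x-y|$, where $|\cdot|$ is the Euclidean norm.
- (Rounded) There is a concave $g$ with $|f-g|\le\beta\log_2(4n)$ such that $\mu_{e^g}$ has covariance at most $2I$.

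By (1) and Carathéodory's theorem, the concave envelope of $f$ is always this close to $f$. So the content of the second condition is the covariance bound. A **warm start** is one random point whose law is at most $64\mu_F$. An algorithm that uses a warm start must work for every such law.

Throughout, $\ell$ is the least even integer with $\ell\ge\beta+2\ln(n/\epsilon)$, and $n$ exceeds a sufficiently large absolute constant.

**Theorem 1** Let $15\le\beta\le n^{1/500}$ and $\epsilon=1/2$. Suppose an algorithm samples every admissible $F$ from a warm start, with total variation error at most $1/2$. Then on some input its expected number of evaluations is at least

$$n^2e^\beta/\ell^{300}.$$

**Theorem 2** Let $15\le\beta\le n^{1/500}$ and $\exp(-n^{1/500})\le\epsilon\le1/2$. Suppose an algorithm solves problem 2, or problem 3, for every admissible $F$ from a warm start. Then on some input its expected number of evaluations is at least

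$$n^2e^\beta/(\epsilon^2\ell^{300}).$$

**Theorem 3** Let $\beta\ge0$ and $0<\epsilon\le1/2$. For admissible $F$ and a warm start, a Metropolis walk samples with total variation error $\epsilon$ in $O(n^2e^\beta\ell^9)$ evaluations. It solves problem 3 in $O(n^2e^\beta\ell^9/\epsilon^2)$ evaluations.

Thus, for $15\le\beta\le n^{o(1)}$, sampling admissible functions from a warm start has complexity $n^{2\pm o(1)}e^\beta$. The lower bounds remain true when the warm start and the two extra conditions are withdrawn. We do not claim that they are tight in that case, nor that the bound for problem 2 is tight. No effort has been made to reduce the powers of $\ell$.

The earlier lower bounds that we know treat the two costs separately. Mathé and Novak (2007) prove a bound of order $e^\beta/\epsilon^2$ for computing means under densities that vary by a factor $e^\beta$. Li and Risteski (2016) hide a direction under a small perturbation to show that approximately convex optimization can take superpolynomial time. For convex bodies, Rademacher and Vempala (2008) prove a nearly quadratic bound for volume, and Vempala (2026) proves one for sampling. Their bodies are parallelepipeds, which can be learned in polynomial time, after which further points are free. Kerger (2026) obtains a nearly quadratic bound for deterministic minimization from exact values. On the algorithmic side, Belloni, Liang, Narayanan and Rakhlin (2015) analyze hit-and-run for bounded perturbations of log-concave functions. Kook and Vempala (2025) sample isotropic log-concave functions from a warm start in about $n^2$ evaluations.

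The closest result to our main step is the nearly cubic lower bound for rounding of Liu, Peng, Stepin and Tang (2026). They also use Gaussian facets, and they show that the centroid is hard to locate. This limits the rate at which *accurate samples* can be produced. An algorithm searching for a hidden set does not need accurate samples, however. We must show that producing *any* well spread set of useful points is expensive, and this is Theorem 4.

Our body is the random polytope of Nazarov (2003), intersected with a ball. As in the work of Rademacher and Vempala, the facets remain independent given the answers. We also use the method of mixtures of Robbins (1970). The new ingredient is a test function that checks a direction against a poorly known facet, using only a very noisy copy of the direction.

## 2 The hard functions

In Sections 2 to 5, $\beta$ and $\epsilon$ are as in Theorem 2, and $o(1)$ terms tend to zero uniformly as $n\to\infty$. Write $\hat x=x/|x|$. Let $\gamma$ be the standard Gaussian measure on $\mathbf R^n$, and let $\varphi$ and $\Psi$ be the standard normal density and upper tail.

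Recall that $\Psi(t)\sim\varphi(t)/t$ and that $\Psi(t)e^{t^2/2}$ decreases. Hence, for unit vectors $u,u'$ and $t>0$,

$$\gamma\{a:\langle a,u\rangle>t,\ \langle a,u'\rangle>t\}\le\Psi\left(\frac{2t}{|u+u'|}\right)\le\Psi(t)\,e^{-t^2|u-u'|^2/8}.\tag{2}$$

Put

$$\theta=\ell^{-3},\quad\tau=\ell^4,\quad\tau'=\tau+1/\tau,\quad p=\Psi(\tau),\quad M=\lceil n/(\tau^3p)\rceil,\quad k=Mp.$$

Then $n\ge\tau^{100}$, $n/\tau^3\le k\le2n/\tau^3$, and $\ln M=(\frac12+o(1))\tau^2$.

Choose independent vectors $a_1,\dots,a_M$ from $\gamma$. We call them **facets**. For a parameter $h\in[0,60]$, let $\Pi$ be an independent Poisson process of intensity $J\gamma$, where $J=he^{-\beta}/\Psi(\ell)$. For a unit vector $u$ define

$$P(u)=\max\{\tau,\ \max_i\langle a_i,u\rangle\},\qquad S(u)=\max\{\ell,\ \max_{v\in\Pi}\langle v,u\rangle\}.$$

We say that $u$ is **open** if $P(u)\le\tau'$. Let $[t]_0^1$ denote the point of $[0,1]$ nearest to $t$. Take $A=[-\ell^2,\ell^2]^n$ and

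$$f_0(x)=-\sqrt n\,|x|\,P(\hat x)/\tau,$$

$$s(x)=\beta\Big[\min\{\tau(\tau'-P(\hat x)),\ \ell(S(\hat x)-\ell),\ \tau x_1-1\}\Big]_0^1,$$

$$F_h=e^{f_0+s},$$

with $f_0(0)=s(0)=0$. The function $f_0$ is concave and $0\le s\le\beta$, so $F_h$ satisfies (1). Note that $F_0=e^{f_0}$. The spike $s$ vanishes unless $\hat x$ is open and $\Pi$ meets the halfspace

$$C(\hat x)=\{v:\langle v,\hat x\rangle>\ell\}.$$

We also use

$$F_*(x)=e^{-\sqrt n|x|}\,\mathbf 1\{P(\hat x)=\tau\},\qquad Z=\mathbf E\int_{\mathbf R^n}F_*=(1-p)^M\int_{\mathbf R^n}e^{-\sqrt n|x|}dx.$$

Clearly $F_*\le F_0\le F_h$.

**Lemma 1**

(a) $\mathbf E\int_AF_*$ and $\mathbf E\int_{\mathbf R^n}F_0$ both equal $(1+o(1))Z$.

(b) $\mathbf EF_h(x)\le(1+h)\,\mathbf EF_0(x)$ for every $x$.

(c) If $h<h'\le60$, then $\mathbf E\int_AF_{h'}-\mathbf E\int_AF_h\ge(h'-h)Z/6$.

**Proof** Under the probability density proportional to $e^{-\sqrt n|x|}$, each coordinate is symmetric and log-concave, with variance $1+1/n$. It therefore has bounded density and exponential tails. So $A$ has probability $1-o(1)$, and $A\cap\{x_1\ge2/\tau\}$ has probability $\frac12-o(1)$. This gives the first half of (a).

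In polar coordinates, for any fixed unit vector $u$,

$$\frac{\mathbf E\int F_0}{\int e^{-\sqrt n|x|}}=\mathbf E\left(\frac\tau{P(u)}\right)^n=\int_0^\infty ne^{-nr}\big(1-\Psi(\tau e^r)\big)^Mdr.$$

The logarithmic derivative of the last factor is $My\varphi(y)/(1-\Psi(y))$ at $y=\tau e^r$. This is at most $2k\tau^2\le4n/\tau$. So the integral is at most $(1-p)^M/(1-4/\tau)$, which completes (a).

Part (b) follows from $\Pr[S(u)>\ell]\le he^{-\beta}$.

For (c), obtain the second Poisson process by adding independent points to the first. This can only increase $s$. Suppose $P(\hat x)=\tau$ and $x_1\ge2/\tau$. Then $s(x)$ jumps from $0$ to $\beta$ if no old point lies in $C(\hat x)$ and some new point has $\langle v,\hat x\rangle\ge\ell+1/\ell$. Since $\Psi(\ell+1/\ell)/\Psi(\ell)\to1/e$ and $\beta\ge15$, this has probability at least $0.36(h'-h)e^{-\beta}$. The expected gain at $x$ is thus at least $0.35(h'-h)F_*(x)$. Now average over the facets and integrate over $A\cap\{x_1\ge2/\tau\}$. ■

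**Lemma 2** Let $X$ be $F_*$ or $F_h$. Let $\psi$ be a fixed measurable map from $A$ to a Euclidean space, with $\|\psi\|\le n\ell^4$. With probability $1-o(1)$,

$$\Big\|\int_A\psi\,(X-\mathbf EX)\Big\|\le e^{-2\ell}Z.$$

The proof is a second moment calculation, given in the Appendix.

As the starting point we take $X_0$ with density proportional to $F_*$ on $A$. (If $\int_AF_*=0$, choose it arbitrarily.)

**Proposition 1** With probability $1-o(1)$, $F_h$ is admissible and $X_0$ is a warm start for it. Moreover, the joint law of $(X_0,a_1,\dots,a_M,\Pi)$ is within $o(1)$ in total variation of the following **planted law**:

- $X_0$ has density proportional to $e^{-\sqrt n|x|}$ on $A$;
- given $X_0$, the $a_i$ are independent Gaussians conditioned on $\langle a_i,\hat X_0\rangle\le\tau$;
- $\Pi$ is independent of both.

**Proof** Except with probability $(M+J)e^{-n/8}$, all facets and all points of $\Pi$ have length at most $\sqrt{2n}$. Then $f_0$ is $(\sqrt2n/\tau)$-Lipschitz. The spike vanishes on $\{x_1\le1/\tau\}$, and $x\mapsto\hat x$ is $\tau$-Lipschitz on the complement. So $s$ is $\beta\tau^2\sqrt{2n}$-Lipschitz. The two constants add up to less than $n$.

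Polar coordinates give $\int|x|^2F_0\le(n+1)\int F_0$ over $\mathbf R^n$, and $\mathbf EF_0$ is rotation invariant. Hence $\mathbf E\int_Axx^TF_0\preceq(1+o(1))ZI$. By Lemma 2, with $\psi=xx^T$ and $\psi=1$, the covariance of $\mu_{F_0}$ is at most $2I$. So we may take $g=f_0$.

The density of $X_0$ with respect to $\mu_{F_h}$ is at most $\int_AF_h/\int_AF_*\le61+o(1)$. Finally, the ratio of the planted density to the true joint density is $\int_AF_*/\mathbf E\int_AF_*$. This is $1+o(1)$ with probability $1-o(1)$. ■

## 3 Open directions are hard to find

**Theorem 4** Let $u_0$ be a unit vector, and let $a_1,\dots,a_M$ be independent Gaussians conditioned on $\langle a_i,u_0\rangle\le\tau$. Suppose a randomized algorithm, which knows $u_0$, asks for the exact value of $P$ at $T$ unit vectors, where $n\le T\le e^\ell$. With probability $1-o(1)$, its open queries can be covered by at most

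$$1+T\tau^{71}/n^2$$

balls of radius $2\theta$ centered on the unit sphere.

We first measure how much the algorithm knows about each facet. We then show that near every open query away from $u_0$ there are almost $n$ facets about each of which it has learned almost $n$ bits.

**What the algorithm knows.** We answer a query $u$ in $M$ **steps**. Set $r=\tau$ and go through the facets in a fresh random order. At facet $i$, announce $\max\{r,\langle a_i,u\rangle\}$ and make this the new $r$. The step is a **hit** if $r$ increases. The last value of $r$ is $P(u)$.

There are $Q=TM\le e^{0.6\tau^2}$ steps in all. Because the order is random, each query has at most $1+\ln M$ hits in expectation. So with probability $1-o(1)$ there are at most $B=T\tau^3\le e^{2\ell}$ hits. All later estimates hold for each fixed choice of the orders and of the algorithm's coins.

Each step looks at only one facet. Hence, given the announcements so far, the facets are independent. The law $\rho_i$ of facet $i$ has the form $\gamma_L(\cdot\mid R)$. Here $L$ is the affine subspace cut out by its hits, $\gamma_L$ is $\gamma$ conditioned on $L$, and $R$ is the intersection of the halfspaces known to contain it. Define the **cost** of this law to be

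$$\kappa=\tfrac14\,\mathrm{dist}(0,L)^2+\ln\frac1{\gamma_L(R)}.$$

A facet that has not been hit has $\gamma(R)\ge1-(T+1)p$, so its cost is at most $\ln2$.

Suppose a step changes the cost from $\kappa$ to $\kappa'$. Conditionally on the past,

$$\mathbf E[e^{\kappa'};\text{ no hit}]\le e^\kappa,\qquad\mathbf E[e^{\kappa'};\text{ hit}]\le\sqrt2\,e^\kappa.\tag{3}$$

For the first bound, note that when there is no hit, $\gamma_L(R)$ is multiplied by the probability of that outcome. For the second, we may assume that $\langle a,u\rangle$ is not constant on $L$. A hit then reveals a coordinate $y$ that is standard normal under $\gamma_L$. It replaces $L$ by a section $L_y$ and adds $y^2$ to the squared distance. The density of $y$ is $\varphi(y)\gamma_{L_y}(R)/\gamma_L(R)$. So the expectation is at most $e^\kappa\int\varphi(y)e^{y^2/4}dy=\sqrt2e^\kappa$.

Put $b=n/\tau^{60}$, so that $b\ge\tau^{40}$. A facet is **heavy** from the first time its cost exceeds $b$. The **home** of a facet is the query at which it is first hit. Every heavy facet has a home. By (3), at a step on a facet that is not heavy,

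$$\Pr[\kappa'>2b\mid\text{past}]\le3e^{-b}.\tag{4}$$

**Lemma 3** With probability $1-o(1)$ the following hold.

(a) There are at most $B$ hits and at most $2T\tau^{65}/n$ heavy facets.

(b) No step on a facet that is not heavy produces a cost above $2b$.

(c) Just after the first hit of any facet $i$, at a query $u$, we have $\rho_i\{\langle a,x\rangle>\tau\}\le e^{-5\ell}$ for every unit vector $x$ with $|x-u|\ge\theta$.

**Proof** Freeze each cost when the facet becomes heavy, and let $\Sigma$ be the final sum of the costs. The initial sum is at most $2k$. By (3), for any given set of $j$ steps,

$$\mathbf E[e^\Sigma;\text{ exactly these steps are hits}]\le e^{2k}2^{j/2}.$$

Summing over all sets with $j\le B$ gives at most $e^{2k}(2Q)^B\le e^{B\tau^2}$. So $\Sigma\le2B\tau^2$ with probability $1-o(1)$. Dividing by $b$ proves (a). Part (b) follows from (4).

At a step on a facet that has not been hit, $y=\langle a,u\rangle$ has density at most $2\varphi(y)\gamma_{L_y}(R)$. So a hit with $y>\tau+3\ell/\tau$ or with $\gamma_{L_y}(R)<e^{-3\ell}$ has probability at most $4pe^{-3\ell}$. Summed over all steps, this is $4Tke^{-3\ell}=o(1)$.

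Consider any other first hit, and let $\Delta=|x-u|\ge\theta$. Under $\gamma_{L_y}$, the variable $\langle a,x\rangle$ is normal, with variance at most $\Delta^2$ and mean

$$y(1-\Delta^2/2)\le\tau+3\ell/\tau-\tau\Delta^2/2\le\tau-\tau\Delta^2/4.$$

It exceeds $\tau$ with probability at most $e^{-\tau^2\Delta^2/32}\le e^{-\ell^2/32}$. Conditioning on $R$ multiplies this by at most $e^{3\ell}$. This proves (c). ■

**The test function.** Let $D=\tau^3$, $t_0=\tau+10/\tau$, and

$$\chi(t)=\left(\frac{\sin(\tau(t-t_0))}{\tau(t-t_0)}\right)^D=\mathbf E_\omega\,e^{i\omega(t-t_0)}.$$

Here $\omega$ is the sum of $D$ independent uniform variables on $[-\tau,\tau]$, so $|\omega|\le\Omega=\tau^4$. Since $D$ is even, $0\le\chi\le1$. Also

$$|\chi^{(j)}(t)|\le\Omega^j\ \text{ for all }t,j,\qquad|\chi^{(j)}(t)|\le5^{-D}\Omega^j\ \text{ if }t\le\tau',\ 0\le j\le D.\tag{5}$$

The second bound is Cauchy's estimate on the circle of radius $1/\tau$ about $t$, where $|\chi|\le(\cosh(1)/8)^D$. Since $\chi\ge5/6$ within distance $1/(\tau\sqrt D)$ of $t_0$,

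$$\int\chi\varphi\ge3p/\tau^2.\tag{6}$$

For a fixed unit vector $x$, the sum $\sum_i\chi(\langle a_i,x\rangle)$ is therefore typically at least of order $k/\tau^2$. For an open $x$ it is negligible. A union bound over all $x$ cannot exploit this gap, because there are more than $e^n$ essentially different directions and $k\ll n$. We therefore replace $x$ by a noisy copy

$$w=x+\sigma\xi,\qquad\xi\sim\gamma,\qquad\sigma^2=\tau^6/n.$$

The noise is much longer than $x$ itself. We compensate for it by defining, for every $w\in\mathbf R^n$,

$$\chi_w(a)=\mathbf 1\{|a|^2\le2n\}\ \mathbf E_\omega\exp\Big(i\omega(\langle a,w\rangle-t_0)+\tfrac12\omega^2\sigma^2|a|^2\Big).$$

This function is real, and $|\chi_w|\le H=\exp(\tau^{14})$. Its individual values may be huge, but its average over a law of low cost is well behaved. Put $q=\tau^{15}$.

**Lemma 4** Let $\rho$ have cost at most $2b$, let $x$ be a unit vector, and let $\eta=\rho\{\langle a,x\rangle>\tau'\}$. As a function of $\xi$, the variable $U=\int\chi_{x+\sigma\xi}\,d\rho$ satisfies:

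(a) $|\mathbf EU-\int\chi(\langle a,x\rangle)\,d\rho|\le M^{-2}$;

(b) $\sqrt{\mathrm{Var}\,U}\le\eta/\tau^7+M^{-2}$, and hence $\mathbf E|U|\le2\eta+3M^{-2}$;

(c) $\Pr[|U|>4]\le e^{-q}$.

The reason is that two independent samples from $\rho$ are nearly orthogonal. The proof is in the Appendix.

**Lemma 5** With probability $1-o(1)$, the following holds for every open query $x$ with $|x-u_0|\ge\theta$. At least $k/(5\tau^2)$ heavy facets have their home at distance less than $\theta$ from $x$.

**Proof** For each fixed $w\in\mathbf R^n$ we define a process. The **score** of facet $i$ is $Y_i=\int\chi_w\,d\rho_i$. All scores start at a common value $Y^0$. A facet is **retired**, and its score is frozen, at the first of these two times:

- when it becomes heavy;
- just after its first hit, if at that time $|Y_i|\le e^{-2\ell}$.

Let

$$W_w=\prod_{i=1}^M\frac{1-Y_i/8}{1-Y^0/8}.$$

We **abort**, and set $W_w=0$ from then on, as soon as some score has absolute value above 4. We also abort before any step whose conditional probability of producing such a score exceeds $e^{-q/2}$. Until we abort, each $1-Y_i/8$ lies in $[\frac12,\frac32]$.

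A step changes at most one score, say from $Y$ to $Y'$, and $\mathbf E[Y'\mid\text{past}]=Y$. If we have not aborted before the step, then

$$\mathbf E[\,1-Y'/8;\ |Y'|\le4\mid\text{past}]\le1-Y/8+He^{-q/2}\le(1-Y/8)(1+2He^{-q/2}).$$

So at the end $\mathbf EW_w\le(1+2He^{-q/2})^Q\le2$. Let $\nu_x$ denote the normal law with mean $x$ and covariance $\sigma^2I$. By Fubini's theorem and Markov's inequality, with probability $1-o(1)$ the final values satisfy

$$\int W_w\,d\nu_0(w)\le\tau.\tag{7}$$

Fix a run for which (7) and the conclusions of Lemma 3 hold. Fix an open query $x$ of this run with $|x-u_0|\ge\theta$. Now draw $w$ from $\nu_x$. Each of the following has probability $1-o(1)$ over $w$.

1. *$Y^0\ge2p/\tau^2$.* By (2), (5) and (6), the mean of $\chi(\langle a,x\rangle)$ under the initial law is at least $3p/\tau^2-pe^{-\ell^2/8}-5^{-D}$. Apply Lemma 4(a),(b) with $\eta\le2p$, and Chebyshev's inequality.

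2. *We never abort.* By Lemma 3(b), every score comes from one of at most $Q+1$ laws of cost at most $2b$, and the run determines these laws. Lemma 4(c) applies to each. Next consider a step on a facet that is not heavy. By Lemma 4(c) and (4), its conditional probability of producing a large score has mean at most $e^{-q}+3e^{-b}\le2e^{-q}$ over $w$. So this conditional probability exceeds $e^{-q/2}$ with probability at most $2e^{-q/2}$. Sum over the $Q$ steps.

3. *Every facet whose home is at distance at least $\theta$ from $x$ retires at its first hit, with $|Y_i|\le e^{-2\ell}$.* By Lemmas 3(c) and 4(b), this fails for a given facet with probability at most $3e^{-3\ell}$. At most $e^{2\ell}$ facets are hit.

4. *The facets that never retire have $\sum|Y_i|\le1$ at the end.* Since $x$ is an open query, every final law is supported in $\{\langle a,x\rangle\le\tau'\}$. So Lemma 4(b) applies with $\eta=0$ to each facet that is not heavy. The sum therefore has mean at most $3/M$.

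Let $\Gamma$ be the set of $w$ for which all four hold, so that $\nu_x(\Gamma)\ge\frac12$. Let $m$ be the number of heavy facets with home at distance less than $\theta$ from $x$. For $w\in\Gamma$, the scores of all other facets have $\sum|Y_i|\le2$. Therefore

$$W_w\ge2^{-m-1}(1-Y^0/8)^{-M}\ge\exp\big(k/(4\tau^2)-m-1\big).$$

By the Cauchy–Schwarz inequality, $\frac14\le\nu_x(\Gamma)^2\le\nu_0(\Gamma)\,e^{1/\sigma^2}$. Together with (7), this gives

$$m\ge k/(4\tau^2)-1/\sigma^2-1-\ln(4\tau).$$

Since $1/\sigma^2\le k/\tau^3$, the lemma follows. ■

**Proof of Theorem 4** Consider the open queries at distance at least $\theta$ from $u_0$. Choose a maximal subset of them with mutual distances at least $2\theta$. By Lemma 5, each chosen query has at least $n/(5\tau^5)$ heavy facets with home nearby, and no facet is counted twice. By Lemma 3(a), at most $10T\tau^{70}/n^2$ queries are chosen. The balls of radius $2\theta$ about them and about $u_0$ cover all open queries. ■

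**Remark** Let $K=\{x:|x|\le1,\ \langle a_i,x\rangle\le\tau\ \forall i\}$. One value of $P$ decides membership in $K$. Every point of $K$ with $|x|\ge\tau/\tau'$ has an open direction. So Theorem 4 bounds the number of membership queries needed to find separated points in this outer shell, with no requirement on their distribution.

## 4 The lower bound for sampling

To evaluate $F_h(x)$ one needs $P(\hat x)$. If $\hat x$ is open, one also needs the points of $\Pi$ in $C(\hat x)$. Call the union of the sets $C(\hat x)$ over the open queries the **explored region**.

**Lemma 6** Suppose there are at most $e^\ell$ queries, and the open ones are covered by at most $N$ balls as in Theorem 4, where $N\ge1$. Then the explored region has Gaussian measure at most $4N\Psi(\ell)$.

**Proof** Suppose $u$ is within $2\theta$ of the center $z$, and $v\in C(u)$. Then $\langle v,z\rangle>\ell-1/\ell$ or $\langle v,u-z\rangle>1/\ell$. The first event has measure at most $3\Psi(\ell)$ for each center. The second has measure at most $e^{-\ell^4/8}$ for each query, and $e^{\ell-\ell^4/8}\le\Psi(\ell)$. ■

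**Proof of Theorem 1** Take $h=60$ and $T=\lfloor n^2e^\beta/\tau^{72}\rfloor$. Suppose an algorithm violates the theorem. Stop it after $T-1$ evaluations, with an arbitrary output if it has not finished. Since $\tau^{72}=\ell^{288}$, this changes its behavior on valid inputs with probability $o(1)$. Count its output as one more query.

By Lemmas 1 and 2, with probability $1-o(1)$,

$$\mu_{F_h}\{s=0\}\le\int_AF_0\Big/\int_AF_h\le0.1+o(1).$$

So the output must have $s>0$ with probability at least $0.4-o(1)$.

Now pass to the planted law, and run the algorithm on $F_0$. This run is independent of $\Pi$. By Theorem 4 and Lemma 6, with probability $1-o(1)$ its explored region has measure at most $4(1+e^\beta/\tau)\Psi(\ell)$. Hence $\Pi$ meets that region with probability at most

$$240(e^{-\beta}+1/\tau)+o(1)<0.01.$$

If $\Pi$ misses the region, then the run on $F_h$ is identical and its output has $s=0$. This is a contradiction. ■

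**Remark** The hard functions have $d\alpha\le2\ell^2n^{3/2}$. One may add coordinates on which $F$ does not depend. So, in the parameters of Applegate and Kannan, the lower bound reads $(d\alpha)^{4/3}e^\beta$ up to powers of $\beta$ and $\log(d\alpha)$. This holds in every dimension at least $(d\alpha)^{2/3}$, provided $\beta$ lies between 15 and a sufficiently small power of $d\alpha$. We do not claim that the exponent $4/3$ is optimal.

## 5 The lower bound for integration

**Proof of Theorem 2** We compare the hypotheses $h=1$ and $h'=1+60\epsilon$. Let $J,J'$ be the two Poisson parameters, and let $I,I'$ be the two expected integrals over $A$. By Lemma 1,

$$(1-o(1))Z\le I\le(2+o(1))Z,\qquad I'\ge I+10\epsilon Z\ge(1+4.9\epsilon)I.$$

By Lemma 2, with probability $1-o(1)$ the integral is within a factor $1+o(\epsilon)$ of its expectation. Since $(1+\epsilon)/(1-\epsilon)\le1+4\epsilon$, a solution of problem 2 identifies the hypothesis with probability $\frac23-o(1)$.

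The same is true of problem 3 for the half $\{x_1\le0\}$. There $s=0$, so the integral over this half has the same expectation $(\frac12+o(1))Z$ under both hypotheses. It is concentrated by Lemma 2. So the measure of this half is within $o(\epsilon)$ of one of two values, according to the hypothesis. These values differ by at least

$$0.24\left(1-\frac1{1+4.9\epsilon}\right)\ge0.3\epsilon.$$

It remains to show that $T=\lfloor n^2e^\beta/(\epsilon^2\tau^{72})\rfloor$ evaluations cannot identify the hypothesis. As before, an algorithm violating the theorem may be stopped after $T$ evaluations, and we may use the planted law.

For fixed $\Pi$, the algorithm is one to which Theorem 4 applies. So under either hypothesis, with probability $1-o(1)$, the explored region has measure at most

$$V=4\left(1+\frac{e^\beta}{\epsilon^2\tau}\right)\Psi(\ell).$$

Halt the algorithm just before any query that would exceed this limit.

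Condition on $X_0$, the facets and the coins, whose law is the same under both hypotheses. The run then depends only on the restrictions of $\Pi$ to a sequence of disjoint regions. Each region is determined by the earlier restrictions, and their total measure is at most $V$. On a region of measure $v$, the relative entropy between the two Poisson laws is

$$v\big(J'\ln(J'/J)-J'+J\big)\le v(J'-J)^2/J.$$

By the chain rule, the relative entropy between the two runs is at most

$$V(J'-J)^2/J=14400\,(\epsilon^2e^{-\beta}+1/\tau)<0.002.$$

By Pinsker's inequality, their total variation distance is below $0.04$. Identifying the hypothesis requires distance $\frac13-o(1)$. ■

## 6 A random walk that matches the bounds

In this section $F$ is any admissible function, $\mu=\mu_F$, and $\delta=1/(20n\ell)$. A **move** from $x$ adds $\delta\xi$, with $\xi\sim\gamma$, and folds the result back into $A$ by reflections in the faces. Its kernel $\mathcal K$ is symmetric, and folding does not increase distances.

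The walk $\mathcal M$ stays put with probability $\frac12$. Otherwise it makes two moves, reaching $x'$, and accepts $x'$ with probability $\min\{1,F(x')/F(x)\}$. It is reversible with respect to $\mu$, and each step takes at most one evaluation.

A conductance argument would square the factor $e^\beta$, so we bound variances directly. We use three published results.

- (Klartag 2017, Theorems 1.2 and 1.5.) Let $G$ be bounded and measurable with $\int_AG=0$. Then Lebesgue measure on $A$ is a mixture of measures $m_I$, each carried by a point or a segment $I$, with $\int G\,dm_I=0$. On the segments, $m_I$ has a log-concave density. There is a single 1-Lipschitz function $\psi$ that is an arclength parameter on all the segments.
- (Payne and Weinberger 1960; for log-concave weights, Ferone, Nitsch and Trombetti 2012.) A log-concave measure on a segment of length $r$ has Poincaré constant at most $r^2/\pi^2$.
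- (Klartag 2023, with Gromov and Milman 1983.) If $\nu$ is log-concave with covariance at most $2I$ and $\psi$ is 1-Lipschitz, then $\nu\{|\psi-\int\psi\,d\nu|>r\}\le Ce^{-cr/\sqrt{\ln n}}$ for absolute constants $C,c>0$.

**Lemma 7** Every smooth $v:A\to[0,1]$ satisfies

$$\mathrm{Var}_\mu v\le e^\beta\ell^6\int|\nabla v|^2d\mu+e^{-10\ell}.$$

**Proof** Let $\bar v=\int v\,d\mu$, and decompose with $G=(v-\bar v)F$. Let $\nu=\mu_{e^g}$, and let $A'$ be the set where $|\psi-\int\psi\,d\nu|\le\ell^3$. Since $\mu\le e^{2\ell^2}\nu$, the third result gives $\mu(A\setminus A')\le e^{-10\ell}$.

The points of the decomposition contribute nothing to the variance. On a segment $I$, the mean of $v$ under $F\,dm_I$ is $\bar v$. So for every $t\in[0,1]$, with $I'=I\cap A'$,

$$\int_I(v-\bar v)^2F\,dm_I\le\int_{I'}(v-t)^2F\,dm_I+\int_{I\setminus I'}F\,dm_I.$$

The set $I'$ is a segment of length at most $2\ell^3$. Let $\tilde f$ be the least concave majorant of $f$ on it. In one dimension this majorant is a supremum over chords, so (1) gives $f\le\tilde f\le f+\beta$.

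Choose $t$ to be the mean of $v$ under the log-concave measure $e^{\tilde f}dm_I$ on $I'$. As in Holley and Stroock (1987), the first term on the right is at most

$$\int_{I'}(v-t)^2e^{\tilde f}dm_I\le\ell^6\int_{I'}|\nabla v|^2e^{\tilde f}dm_I\le e^\beta\ell^6\int_I|\nabla v|^2F\,dm_I.$$

Now integrate over the mixture and divide by $\int_AF$. ■

**Lemma 8** If $x\sim\mu$ and $x'$ is reached from $x$ by two moves, then $\Pr[f(x')<f(x)-1]\le e^{2-20\ell}$.

**Proof** Put $\lambda=20\ell$, and let $y$ be the intermediate point. By the symmetry of $\mathcal K$, the probability is at most

$$\frac1{\int_AF}\int_A\mathbf E\big[e^{(1+\lambda)f(x)-\lambda f(x')-\lambda}\big]\,dy,$$

where now $x$ and $x'$ are independent moves from $y$. Gaussian concentration gives $\mathbf Ee^{tf(x)}\le\exp\big(t\,\mathcal Kf(y)+t^2/(2\lambda^2)\big)$ for all real $t$. So the integrand is at most $e^{2-\lambda}e^{\mathcal Kf(y)}\le e^{2-\lambda}\mathcal KF(y)$. Finally, $\int_A\mathcal KF=\int_AF$. ■

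**Proof of Theorem 3** Let $u:A\to[0,1]$ be measurable, and put $v=\mathcal K^2u$. Let $\mathcal D=\mathbf E(u(x')-u(x))^2$, with $x,x'$ as in the statement of Lemma 8. Jensen's inequality gives $\int(u-v)^2d\mu\le\mathcal D$.

If $y$ is the move from $x$ made with the Gaussian vector $\xi$, then $\delta\nabla v(x)=\mathbf E[\xi\,(\mathcal Ku(y)-u(x))]$. Pairing with a unit vector and applying Cauchy–Schwarz gives $\delta^2\int|\nabla v|^2d\mu\le\mathcal D$. By Lemma 7,

$$\mathrm{Var}_\mu u\le(2+2e^\beta\ell^6/\delta^2)\,\mathcal D+2e^{-10\ell}.$$

By Lemma 8, the Dirichlet form $\mathcal E(u)=\int u\,(u-\mathcal Mu)\,d\mu$ is at least $(\mathcal D-e^{2-20\ell})/(4e)$. Therefore

$$\mathrm{Var}_\mu u\le\Lambda\,\mathcal E(u)+e^{-9\ell},\qquad\Lambda=O(n^2e^\beta\ell^8).$$

The walk is lazy, so $\mathrm{Var}_\mu\mathcal Mu\le\mathrm{Var}_\mu u-\mathcal E(u)$. Iterating $t=\lceil9\ell\Lambda\rceil$ times gives

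$$\mathrm{Var}_\mu\mathcal M^tu\le2e^{-9\ell}.\tag{8}$$

For sampling, let $64u$ be the density of the warm start with respect to $\mu$. By (8), the total variation error after $t$ steps is at most $64e^{-4\ell}\le\epsilon$.

For problem 3, average the indicator of the half cube over the times $t,2t,\dots,mt$, where $m=\lceil10^4/\epsilon^2\rceil$. From a stationary start, (8) bounds the variance of this average by $1/(4m)+e^{-4\ell}$. So the error exceeds $\epsilon/10$ with probability at most $1/400+o(1)$. A warm start multiplies this probability by at most 64, which leaves it below $1/3$. ■

## Appendix

**Proof of Lemma 2** The expected square of the norm in question is at most

$$n^2\ell^8\iint|\mathrm{Cov}(X(x),X(y))|\,dx\,dy.$$

We show that the double integral is at most $e^{-\ell^2/50}Z^2$. The lemma then follows from Markov's inequality.

Pairs with $|\hat x-\hat y|<\frac12$ make up a fraction at most $e^{-n/4}$ of all pairs of directions. We always have $0\le X(x)\le e^\beta e^{-\sqrt n|x|}$, and $(1-p)^M\ge e^{-2k}$. So these pairs contribute at most $e^{2\beta+4k-n/4}Z^2$.

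Now let $|\hat x-\hat y|\ge\frac12$ and $r,r'\ge\tau$. By (2),

$$\Pr[P(\hat x)\le r,\ P(\hat y)\le r']=\big(1+O(ke^{-\tau^2/32})\big)\Pr[P(\hat x)\le r]\,\Pr[P(\hat y)\le r'].$$

Given the facets, the conditional mean of $X(x)$ is a nonnegative nonincreasing function of $P(\hat x)$. It is thus a mixture of indicators of events $\{P(\hat x)\le r\}$. So the two conditional means have covariance $O(ke^{-\tau^2/32})\,\mathbf EX(x)\,\mathbf EX(y)$. In particular, $\mathbf EF_0(x)F_0(y)\le2\,\mathbf EF_0(x)\,\mathbf EF_0(y)$.

It remains to bound the conditional covariance given the facets. It vanishes for $F_*$, so let $X=F_h$. For $r,r'\ge\ell$, the ratio

$$\frac{\Pr[S(\hat x)\le r,\ S(\hat y)\le r']}{\Pr[S(\hat x)\le r]\,\Pr[S(\hat y)\le r']}=\exp\big(J\gamma\{v:\langle v,\hat x\rangle>r,\ \langle v,\hat y\rangle>r'\}\big)$$

lies between $1$ and $1+2e^{-\ell^2/32}$, again by (2). The quantity $e^\beta F_0(x)-X(x)$ is a nonnegative nonincreasing function of $S(\hat x)$. So the conditional covariance has absolute value at most $2e^{2\beta-\ell^2/32}F_0(x)F_0(y)$.

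Add the two parts of the covariance and integrate, using Lemma 1(a),(b). The result is $O(e^{2\ell-\ell^2/32})Z^2$. ■

**Proof of Lemma 4** Write $\rho=\gamma_L(\cdot\mid R)$, and let $c$ be the point of $L$ nearest the origin. Then $|c|^2\le8b$ and $\rho\le e^{2b}\gamma_L$. A sample from $\gamma_L$ is $c+G$, where $G$ is a standard Gaussian in a subspace orthogonal to $c$. Hence

$$\rho\{|a|^2>2n\}\le e^{2b}\Pr[|G|^2>1.9n]\le e^{2b-n/8}\le e^{-b}.$$

For two independent samples from $\gamma_L$ we have $\langle a,a'\rangle=|c|^2+\langle G,G'\rangle$. Also $\mathbf Ee^{\lambda\langle G,G'\rangle}\le(1-\lambda^2)^{-n/2}\le e^{n\lambda^2}$ for $|\lambda|\le\frac12$. Therefore $\Pr[|\langle G,G'\rangle|>5\sqrt{nb}]\le2e^{-25b/4}$.

Call a pair $(a,a')$ **good** if $|\langle a,a'\rangle|\le6\sqrt{nb}$. Under $\rho\times\rho$, a pair fails to be good with probability at most $2e^{4b-25b/4}\le e^{-b}$.

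Let $|a|^2,|a'|^2\le2n$, and put $t=\langle a,x\rangle$, $t'=\langle a',x\rangle$ and $z=\sigma^2\langle a,a'\rangle$. Then $\Omega^2|z|\le2\tau^{14}$ always, and $\Omega^2|z|\le6\tau^{-16}$ for good pairs. With $w=x+\sigma\xi$, the Gaussian characteristic function gives $\mathbf E_\xi\chi_w(a)=\chi(t)$, which proves (a). It also gives

$$\mathbf E_\xi\,\chi_w(a)\chi_w(a')=\mathbf E_{\omega,\omega'}\,e^{i\omega(t-t_0)+i\omega'(t'-t_0)-\omega\omega'z}=\sum_{j\ge0}\frac{z^j}{j!}\chi^{(j)}(t)\chi^{(j)}(t').\tag{9}$$

Integrate (9) with respect to $\rho\times\rho$ over the pairs with $|a|^2,|a'|^2\le2n$. The term $j=0$ gives $(\mathbf EU)^2$, so the remaining terms give $\mathrm{Var}\,U$. We bound their sum by (5), in three cases.

- For good pairs with $t,t'>\tau'$, it is at most $\tau^{-14}$. These pairs have probability at most $\eta^2$.
- For the other good pairs, it is at most $5^{-D}+\sum_{j>D}5^{-j}\le2\cdot5^{-D}$.
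- The pairs that are not good contribute at most $\exp(2\tau^{14}-b)$ in total.

Since $D=\tau^3$, $b\ge\tau^{40}$ and $M\le e^{\tau^2}$, we get $\mathrm{Var}\,U\le\eta^2\tau^{-14}+M^{-4}$. Together with (a) and the bound $\int\chi(\langle a,x\rangle)\,d\rho\le\eta+5^{-D}$, this proves (b).

For (c), define $\tilde U$ in the same way as $U$, but with $\sigma$ replaced by $\sigma\sqrt q$, both in $w$ and in $\chi_w$. The Ornstein–Uhlenbeck operator $\mathcal T_r$ with correlation $r$ sends $e^{i\langle y,\xi\rangle+|y|^2/2}$ to $e^{ir\langle y,\xi\rangle+r^2|y|^2/2}$. Hence $U=\mathcal T_{1/\sqrt q}\,\tilde U$.

Nelson's (1973) hypercontractive inequality states that $\|\mathcal T_rY\|_q\le\|Y\|_2$ when $r^2\le1/(q-1)$. Applying it, and then (9) with $qz$ in place of $z$, we obtain

$$\|U\|_q^2\le\mathbf E\tilde U^2\le e^{6/\tau}+\exp(2\tau^{29}-b)\le2.$$

Thus $\Pr[|U|>4]\le(\sqrt2/4)^q\le e^{-q}$. ■
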